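# One Reduction for the Minimal Committee Problems of Finite Sets and of Linear Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**—Khachai proved, by two separate reductions, that the minimal committee problem is *NP*-hard for finite sets (MCFS) and for systems of linear inequalities (MCLE). We obtain both statements from one short reduction from numerical matching with distinct integers. Its verification consists of a pigeonhole argument and a 3 × 3 table. The constructed system has only three variables. The same system shows that the minimal affine separation committee problem (MASC) is *NP*-hard in the plane, a fact previously proved by a further reduction. The hardness statements are known; the contribution is their common proof.

## INTRODUCTION

A committee replaces a solution of an inconsistent system of constraints by a list of candidates, a majority of which satisfies each constraint. In pattern recognition, it is a classifier that takes the majority vote of several linear rules. In both settings, one wants the list to be short.

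The main result of Khachai [1] (see also [2]) is that a shortest committee is *NP*-hard to find, whether the constraints are finite sets or homogeneous strict linear inequalities. The finite case, which goes back to [3], is derived there from the hitting set problem. The linear case is derived from graph 3-colorability, through an intermediate problem on three-element committees, and needs an unbounded number of variables. Hardness of committee separation in fixed dimension was obtained later by a third reduction, from covering planar points by lines [4]; see also [5].

We replace these three reductions by one. We construct a system of inequalities and a small explicit set of vectors such that, if the system has a committee within the prescribed size bound, then it has one drawn from that set. The finite and the linear case are therefore settled together.

The closest earlier argument is the planar reduction of [4, 5], which is related to Megiddo's work on polyhedral separability [6]. We borrow two ideas from it: an incidence is expressed by nearly opposite constraints, and a committee is assembled from nearly opposite pairs. We apply them to lines of just three directions with integer offsets. A fixed perturbation then suffices, and all geometric estimates reduce to rounding one integer. That hitting lines of three directions is itself hard is also known [7].

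Section 1 states the problems. Section 2 contains the whole proof of the main theorem. Section 3 reads the same system as a separation problem in the plane.

## 1. STATEMENT OF THE PROBLEMS

Let $D_1,\dots,D_m$ be nonempty subsets of a set $X$. A *committee* of the system

$$x\in D_j\qquad (j=1,\dots,m) \tag{1}$$

is a sequence $(x^1,\dots,x^q)$ of elements of $X$, with repetitions allowed, such that $|\{i: x^i\in D_j\}|>q/2$ for every $j$. Each of the following problems asks for a committee with the least $q$, or for the answer that none exists.

**The Minimal Committee Problem of Finite Sets (MCFS):**

*The set $X$ is finite, and the sets $D_j$ are given by their incidence matrix.*

**The Minimal Committee Problem of Linear Inequalities (MCLE):**

*Here $X=\mathbb Q^n$ and $D_j=\{x:(v_j,x)>0\}$ for given nonzero vectors $v_j\in\mathbb Q^n$.*

We reduce from a standard packing problem.

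**The Distinct Numerical Matching Problem (DNM):**

*Three sets $A,B,C$, each consisting of $k$ distinct positive integers, are given. Decide whether they have a matching, that is, whether their elements can be numbered so that $a_i+b_i=c_i$ for $i=1,\dots,k$.*

The following is the only external result used in our proofs. Remark 1 recalls why it holds.

**Theorem 1** (Hulett, Will, and Woeginger [8]). *The DNM problem is NP-complete, even when the integers are written in unary.*

## 2. COMPUTATIONAL COMPLEXITY OF THE MCFS AND MCLE PROBLEMS

**Theorem 2.** *The MCFS and MCLE problems are NP-hard. The MCLE problem remains NP-hard for every fixed $n\ge3$, even with integer coefficients written in unary.*

### 2.1. The Reduction

Take an instance of DNM. After multiplying by 6, we may assume that all its numbers are positive multiples of 6. Consider the following system of $6k+1$ inequalities in the variables $x,y,t$:

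$$
\begin{cases}
t<0,\\
(a-1)t<x<(a+1)t & (a\in A),\\
(b-1)t<y<(b+1)t & (b\in B),\\
(c-1)t<x+y<(c+1)t & (c\in C).
\end{cases}\tag{2}
$$

Each double inequality counts as two separate constraints. We write it as

$$(d-1)t<h<(d+1)t,$$

where $h=h(x,y)$ is one of the forms $x$, $y$, $x+y$. Put

$$X_0=\{(a,b,1),\ -(a+2,b+2,1)\ :\ a\in A,\ b\in B\}\cup\{(0,0,-1)\}.$$

### 2.2. Correctness of the Reduction

**Lemma.** *(i) If system (2) has a committee of at most $2k+1$ elements of $\mathbb R^3$, then $A,B,C$ have a matching.*

*(ii) If $A,B,C$ have a matching, then system (2) has a committee of $2k+1$ elements of $X_0$.*

**Proof.** (i) A majority of the members have $t<0$, so at most $k$ members have $t>0$. Any two majorities intersect, so each double inequality is satisfied in full by some member. That member has $t>0$, because $(d-1)t<(d+1)t$.

Scale the members with $t>0$ to $t=1$. We obtain at most $k$ points $(x,y)$ that together meet all the strips $|h-d|<1$. In each of the three directions there are $k$ disjoint strips. Hence there are exactly $k$ points, and in each direction they correspond one-to-one to the strips. Let the $i$th point lie in the strips of $a_i$, $b_i$, and $c_i$. Then $|a_i+b_i-c_i|<3$. This number is a multiple of 6, so $a_i+b_i=c_i$.

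(ii) Take the vector $(0,0,-1)$ and the $k$ pairs

$$(a_i,b_i,1),\qquad -(a_i+2,b_i+2,1)\qquad(i=1,\dots,k).$$

Fix a double inequality and put $e_i=h(a_i,b_i)$. For the second vector of the $i$th pair, its left and right parts read $e_i+\delta<d-1$ and $e_i+\delta>d+1$, where $\delta=h(2,2)\in\{2,4\}$. Since $e_i$ and $d$ are positive multiples of 6, the constraints hold exactly as follows.

| Member | $t<0$ | $(d-1)t<h$ | $h<(d+1)t$ |
|---|---|---|---|
| $(a_i,b_i,1)$ | no | iff $e_i\ge d$ | iff $e_i\le d$ |
| $-(a_i+2,b_i+2,1)$ | yes | iff $e_i<d$ | iff $e_i\ge d$ |
| $(0,0,-1)$ | yes | yes | no |

Every pair gives at least one vote in every column. In the first two columns, $(0,0,-1)$ gives one more. In the last column, a pair with $e_i=d$ gives two votes, and such a pair exists because the matching uses $d$. Thus every constraint receives at least $k+1$ of the $2k+1$ votes. ∎

**Proof of Theorem 2.** Over $\mathbb Q^3$, system (2) is an instance of MCLE. Over the $(2k^2+1)$-element set $X_0$, it is an instance of MCFS. The sets $D_j$ of the latter are nonempty, since the table is valid for any $a\in A$ and $b\in B$. Both instances are constructed in polynomial time, also in unary notation.

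By the lemma, each instance has a committee of at most $2k+1$ elements if and only if $A,B,C$ have a matching. Solving either instance therefore decides DNM, and Theorem 1 applies. For $n>3$, add variables with zero coefficients. ∎

**Remark 1.** Theorem 1 conceals nothing about committees. It is a numerical encoding of the *NP*-completeness of deciding whether a partial Latin square can be completed [9]. We include the encoding for convenience and claim no novelty for it.

Take a partial Latin square with $k\ge1$ empty cells, whose rows $i$, columns $j$, and symbols $s$ range over $1,\dots,M-1$. Put

$$
\begin{aligned}
A&=\{Mj-i:\ \text{cell }(i,j)\text{ is empty}\},\\
B&=\{M^2s-Mj:\ s\text{ is absent from column }j\},\\
C&=\{M^2s-i:\ s\text{ is absent from row }i\}.
\end{aligned}
$$

Each set consists of $k$ positive integers less than $M^3$. Reducing the equation

$$(Mj-i)+(M^2s-Mj')=M^2s'-i'$$

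modulo $M$ and then modulo $M^2$ shows that it holds exactly when $i=i'$, $j=j'$, and $s=s'$. A matching is therefore a set of triples $(i,j,s)$ that fills every empty cell once and supplies every row and column once with each absent symbol. This is precisely a completion.

**Remark 2.** The MCLE problem is polynomially solvable for $n=2$ (see [10] and [1, Remark 5]). Hence the bound $n\ge3$ in Theorem 2 is optimal unless $P=NP$.

## 3. THE MINIMAL AFFINE SEPARATION COMMITTEE IN THE PLANE

**The Minimal Affine Separation Committee Problem (MASC):**

*Finite sets $S_+,S_-\subset\mathbb Q^n$ are given. Find a shortest sequence of affine functions such that more than half of them are positive at each point of $S_+$ and more than half are negative at each point of $S_-$, or report that there is none.*

The result of [4] now needs no new construction.

**Corollary.** *The MASC problem is NP-hard for every fixed $n\ge2$.*

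**Proof.** Identify $(x,y,t)$ with the affine function $f(p)=t-xp_1-yp_2$ on the plane. Let $w\in\{(1,0),(0,1),(1,1)\}$ be the coefficient vector of $h$. Since $d>1$, the constraints of (2) are equivalent, one by one, to

$$f(0)<0,\qquad f\!\left(\frac{w}{d-1}\right)<0,\qquad f\!\left(\frac{w}{d+1}\right)>0.$$

Let $S_+$ consist of the points $w/(d+1)$, and let $S_-$ consist of the origin and the points $w/(d-1)$. The committees separating these sets are exactly the committees of (2), so the lemma and Theorem 1 apply. For $n>2$, append zero coordinates to the points. ∎

## CONCLUSIONS

One system in three variables and one lemma give the *NP*-hardness of MCFS and MCLE, as well as the hardness of MCLE for each fixed $n\ge3$ and of MASC for each fixed $n\ge2$. Each of the two reductions in [1] is already short on its own. The simplification is that a single argument of comparable length does the work of both, and of the later planar reduction as well.

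The supplementary results of [1], including those on approximation thresholds, three-element committees, and sparse instances, are separate statements and are not reproved here.
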